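# Learning a molecule from cryo-EM images through three moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-particle cryo-electron microscopy (cryo-EM) is a latent variable model in which a three-dimensional density is observed through noisy projections along unknown directions. Its third moment is known to identify a generic band-limited signal up to finitely many candidates, but uniqueness and efficient recovery have remained open. We establish both for densities on the unit ball viewed from uniformly random orientations. We prove that, under explicit rank conditions that hold generically, three moments determine the density up to rotation and reflection, with no band limit. We then give an algorithm built from least squares problems that recovers a generic polynomial density of large degree $N$ in $N^{O(1)}$ operations. For a Gaussian random density, it reaches accuracy $\varepsilon$ at noise level $\sigma$ from $N^{O(1)}(1+\sigma^6)/\varepsilon^2$ images. The exponent of $\sigma$ is optimal.

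## 1 Introduction

The method of moments is a standard route to provable learning of latent variable models. For finite mixtures it often reduces to tensor decomposition. Much less is known when the latent variable ranges over a continuous group, and the example that motivates this literature is cryo-EM.

Formally, a *molecule* is a real function $f\in L^2(\mathbb B)$ on the unit ball of $\mathbb R^3$, extended by zero. Its image in orientation $R\in SO(3)$ is the function on the unit disc $\mathbb D$ given by
$$I_R(y)=\int f\big(R(y_1,y_2,z)\big)\,dz .$$
We observe
$$Y_i=I_{R_i}+\sigma W_i,\qquad i=1,\dots,n, \tag{1}$$
where the $R_i$ are unobserved Haar rotations, the $W_i$ are Gaussian white noises on $\mathbb D$, all are independent, and $\sigma$ is known. The law of the data is unchanged when $f$ is replaced by $f\circ U$ with $U\in O(3)$. The goal is therefore to recover the *orbit* $\{f\circ U:U\in O(3)\}$. The moments of the model are
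$$\mathcal M_r[\alpha_1,\dots,\alpha_r]=\mathbb E\prod_{j=1}^r\langle I_R,\alpha_j\rangle,\qquad \alpha_j\in L^2(\mathbb D).$$

Kam (1980) showed that $\mathcal M_2$ determines each spherical harmonic component of $f$ up to its own orthogonal matrix. Bandeira et al. (2023) conjectured that three moments leave only finitely many orbits in band-limited models, and Fan et al. (2024) proved a result of this form. Such results give neither uniqueness nor an algorithm, and Moitra and Wein (2019, Section 2.4.1) record polynomial-time recovery for cryo-EM as an open problem.

Later guarantees concern modified problems. Without the projection, the third moment can be inverted by frequency marching (Bandeira et al., 2023; Bendory et al., 2025), with quasi-polynomial guarantees for smoothed signals (Liu and Moitra, 2021). With the projection, second moments suffice for sparse molecules (Bendory et al., 2023), or when a second dataset with non-uniform orientations is available (Kileel et al., 2025). Projected models over the cyclic group are studied by Balanov et al. (2026) and Weicht and Wein (2026). The original question remains: *do three moments of (1) determine a generic molecule, and can it be recovered in polynomial time?* The obstacle is that the third moment only sees coplanar triples of frequencies, so its entries mix many harmonic degrees.

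We answer both parts affirmatively. The paper is organized as follows:

- In Section 2, we represent the molecule by a sequence of functions on the sphere and extract cubic invariants that survive the projection.
- In Section 3, we prove that these invariants determine a generic molecule in $L^2(\mathbb B)$. We also recall why two moments do not, which forces $n\gtrsim\sigma^6$.
- In Section 4, we give a recovery algorithm. For Gaussian random molecules, the type of prior used by Moitra and Wein (2019), its time and sample complexity are polynomial in the resolution.

Several ingredients are classical. Our coordinates come from the singular value decomposition of the Radon transform (Davison, 1981; Petrushev, 1998). Goncharov (1988) used low-order geometric moments to orient noiseless images. Triple correlations with two coincident points go back to Kam (1980), and marching in geometrically growing strides is due to Liu and Moitra (2021). What is new is that, in these coordinates, the collinear part of the third moment forms a triangular system. We also show that each stride amplifies the error by only a constant factor.

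## 2 Ridge coordinates and observable invariants

In this section, we introduce the representation used throughout the paper and relate it to the moments. Proofs are in Appendix A.

**Notation.** The sphere $\mathbb S^2$ carries its uniform probability measure. Let $V_l$ be the space of real spherical harmonics of degree $l$, let $\Pi_l$ be the projection onto it, and let $P_l$ be the Legendre polynomial. Homogeneous polynomials of degree $a$, restricted to the sphere, form the space
$$E_a=V_a\oplus V_{a-2}\oplus\cdots,\qquad d_a:=\dim E_a=\tfrac12(a+1)(a+2),$$
with $E_a=\{0\}$ for $a<0$. We write $\mathcal P_N\subset L^2(\mathbb B)$ for the polynomials of degree at most $N$, that is, the truncated three-dimensional Zernike expansions. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. The letters $c,C$ denote positive absolute constants, not always the same.

**Ridge coordinates.** Put $\rho_a=\sqrt{(2a+3)/(4\pi)}\;P'_{a+1}$, and define
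$$g_a(\omega)=\int_{\mathbb B}f(x)\,\rho_a(\omega\cdot x)\,dx,\qquad h_{a,l}=\Pi_l g_a .$$
We call $a$ the *level* and $l$ the *harmonic degree*.

**Lemma 1.** *The map $f\mapsto(g_a)_{a\ge0}$ is unitary from $L^2(\mathbb B)$ onto $\bigoplus_a E_a$. It commutes with $O(3)$ and sends $\mathcal P_N$ onto $\bigoplus_{a\le N}E_a$. For every unit vector $e\in\mathbb R^2$,*
$$\int_{\mathbb D}I_R(y)\,\rho_a(e\cdot y)\,dy=g_a(Re). \tag{2}$$

A clean image thus reveals all the $g_a$ along one random great circle. If $f$ is a standard Gaussian vector of $\mathcal P_N$, then $g_0,\dots,g_N$ are independent standard Gaussian vectors of $E_0,\dots,E_N$.

**Remark 1.** Bandeira et al. (2023) discretize the molecule into finitely many spherical shells with a common band limit. By Lemma 1, a density on the ball also behaves as a family of shells, but their band limits grow from $0$ upward. Our proofs use this growth.

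**Invariants that survive the projection.** We work with the $O(3)$-invariants
$$m(a)=\langle g_a,1\rangle,\qquad K(a,k,l)=\langle h_{a,l},h_{k,l}\rangle,\qquad T(a,b,k,l)=\langle g_ag_b,h_{k,l}\rangle. \tag{3}$$
To read them from images, we use the polynomial test functions
$$u_a(y)=\rho_a(y_1),\qquad \psi_{k,l}(y)=\frac{2l+1}{2}\int_{-1}^1P_l(t)\,\rho_k\big(ty_1+\sqrt{1-t^2}\,y_2\big)\,dt .$$

**Lemma 2.** *For every $f\in L^2(\mathbb B)$,*
$$m(a)=\mathcal M_1[u_a],\qquad K(a,k,l)=\mathcal M_2[u_a,\psi_{k,l}],\qquad T(a,b,k,l)=\mathcal M_3[u_a,u_b,\psi_{k,l}].$$
*For $N\ge1$, all invariants with indices at most $N$ can be estimated in $nN^{O(1)}$ operations from the polynomial moments of degree at most $N$ of the images. The probability that some estimate errs by more than $\eta$ is at most*
$$CN^{21}(1+\sigma^2+\|f\|^2)^3/(n\eta^2).$$

The identity for $K$ is Kam's formula. The identity for $T$ is the same formula applied to the product $g_ag_b$, which is also observed along the great circle.

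## 3 Statistical analysis

We now study what the invariants (3) reveal about the molecule. Proofs are in Appendix B.

### 3.1 Three moments determine a generic molecule

Write $g_1(\omega)=v\cdot\omega$ and $h_{2,2}(\omega)=\omega^TQ\omega$, with $Q$ symmetric and traceless. Up to positive constants, $v$ is $\int xf(x)\,dx$ and $Q$ is the traceless part of $\int xx^Tf(x)\,dx$. Fix $L\in\{2,3,\dots,\infty\}$.

**Assumption 1 (order $L$).**

1. The vectors $v,Qv,Q^2v$ are linearly independent.
2. The functions $h_{b,1}+h_{b,3}$, $b\ge0$, span $V_1\oplus V_3$.
3. For every $l<L$, the functions $h_{k,l}$, $k\ge0$, span $V_l$.

The third condition says that Kam's matrices have their maximal rank $2l+1$. The assumption is generic. Indeed, conditions 2 and 3 hold as soon as
$$(h_{b,1}+h_{b,3})_{b=3,5,\dots,21}\quad\text{and}\quad(h_{k,l})_{k=l,l+2,\dots,5l}\ \ (l<L)\quad\text{are bases} \tag{4}$$
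of their respective spaces. By Lemma 1, each of these requirements, like condition 1, is the nonvanishing of a nonzero polynomial in finitely many coefficients of $f$. Assumption 1 with $L=\infty$ therefore holds on a dense $G_\delta$ subset of $L^2(\mathbb B)$. It also holds almost surely under every nondegenerate Gaussian measure.

**Theorem 3.** *Let $f$ satisfy Assumption 1 at order $L$, and let $f'\in L^2(\mathbb B)$ have the same first three moments. There is $U\in O(3)$ such that $f'$ and $f\circ U$ have the same components $h_{k,l}$ for all $k$ and all $l\le L$. In particular, $f'=f\circ U$ if $L=\infty$, or if $f$ has no component of harmonic degree above $L$.*

No assumption is made on the competitor $f'$. The idea of the proof is to read $T(1,b,k,l-1)$ as $\langle g_b,\,g_1h_{k,l-1}\rangle$. The function $g_b$ may contain many unknown harmonic degrees, but $g_1h_{k,l-1}$ contains none above $l$. Once the degrees below $l$ are known, this is a linear equation in $h_{b,l}$ alone. The same holds with $g_2$ in place of $g_1$, and for $l\ge3$ the two families of equations determine $h_{b,l}$.

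### 3.2 Two moments are insufficient

The third moment cannot be dispensed with. The next statement combines Kam's ambiguity with the moment matching argument of Bandeira, Niles-Weed and Rigollet (2020). It is not new, and we include it to verify the lower bound in model (1).

**Proposition 4.** *Let $f\in\mathcal P_N$ with $\det Q\neq0$. There is $f'\in\mathcal P_N$ outside the orbit of $f$ with the same first two moments. For $\sigma\ge3\|f\|$, the laws of $n$ images of $f$ and of $f'$ are within total variation distance $C\sqrt n\,(\|f\|/\sigma)^3$.*

## 4 Recovery in polynomial time

The proof of Theorem 3 is constructive, but it has two drawbacks on $\mathcal P_N$. Its rank condition fails for $l>N/5$, and its error could grow exponentially with the number of degrees. We therefore use it only to compute a *seed* of constant size.

After that, we read $T(a,b,k,l)$ as a linear equation in $h_{k,l}$, with $g_a$ and $g_b$ already known. For an integer $A$, let
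$$\mathcal I_A=\mathbb Z\cap(7A/8,\,15A/16],\qquad \mathcal J_A=\mathbb Z\cap(15A/16,\,A].$$

> **Algorithm 1: Ridge marching**
>
> **Require:** estimates of the invariants (3) with indices at most $N$, and a seed size $5\le A_0\le N/5$.
>
> 1. Compute $\hat g_0,\dots,\hat g_{A_0}$ by the seed procedure of Appendix C.1. Set $A\gets A_0$.
> 2. While $A<N$:
>    - Set $A'\gets\min(N,\lfloor3A/2\rfloor)$.
>    - For $A<k\le A'$ and $l\in\{k,k-2,\dots\}$, compute
>    $$\hat h_{k,l}=\arg\min_{h\in V_l}\sum_{a\in\mathcal I_A,\ b\in\mathcal J_A}\big(\langle\hat g_a\hat g_b,h\rangle-\hat T(a,b,k,l)\big)^2 .$$
>    - Set $\hat g_k\gets\sum_l\hat h_{k,l}$ for these $k$, and then $A\gets A'$.
> 3. Return the element $\hat f\in\mathcal P_N$ with ridge coordinates $\hat g_0,\dots,\hat g_N$.

Each step consists of linear algebra and integration of polynomials of degree $O(N)$. The algorithm thus uses $N^{O(1)}$ real arithmetic operations, square roots included.

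**Theorem 5.** *There are absolute constants $A_*$ and $C$ with the following properties.*

*(i) For every $N\ge5A_*$, the following holds for all $f\in\mathcal P_N$ outside the zero set of a nonzero polynomial. Algorithm 1, with $A_0=A_*$ and exact invariants, returns an element of the orbit of $f$. Moreover, every molecule with the same first three moments lies in this orbit.*

*(ii) For every $\delta\in(0,1)$, there are $A_0=O(\log(2/\delta))$ and $C_\delta$ such that the following holds for all $N\ge5A_0$, $\sigma\ge0$ and $\varepsilon\in(0,1)$. Let $f$ be a standard Gaussian vector of $\mathcal P_N$, and let*
$$n\ \ge\ C_\delta\,N^{C}\,\frac{1+\sigma^6}{\varepsilon^2}.$$
*With probability at least $1-\delta$ over $f$ and the images, Algorithm 1 applied to the estimates of Lemma 2 satisfies $\min_{U\in O(3)}\|\hat f-f\circ U\|\le\varepsilon$.*

By Proposition 4, the exponent of $\sigma$ cannot be improved.

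**Remark 2 (Finer details).** The test functions have degree at most $N$, so the estimates depend on $f$ only through its projection onto $\mathcal P_N$. Part (ii) therefore recovers that projection even when an arbitrary component orthogonal to $\mathcal P_N$ is present.

**Remark 3 (Decaying spectra).** Suppose that level $a$ of the prior is multiplied by a known factor $\tau_a\in[N^{-\kappa},1]$. Dividing the invariants by the corresponding factors increases their errors by at most $N^{3\kappa}$. Part (ii) then holds with $n$ multiplied by $N^{6\kappa}$.

## 5 Conclusion and discussion

We showed that three moments of uniformly oriented cryo-EM images determine a generic molecule up to rotation and reflection. For random molecules, the orbit can be learned with polynomially many images and operations, at the optimal dependence on the noise level.

The analysis has several restrictions. It assumes uniform orientations, a single conformation, and no in-plane shifts or contrast transfer function. Assumption 1 excludes symmetric molecules and those whose center of mass is exactly the center of rotation. We also do not settle the discretized problem with a few shells and a common band limit, which lacks the low levels used by the seed.

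Finally, the guarantees are theoretical. We have not optimized $A_*$ or $C$, the constant $C_\delta$ comes from a compactness argument, and we report no experiments. The optimal power of $N$ and the case of an unknown orientation distribution are natural next questions.

## A Proofs for Section 2

Standard facts on spherical harmonics and Gaussian vectors are collected in Appendix D.

### A.1 Proof of Lemma 1

Let $G_a=P'_{a+1}$. The recurrence $P'_{l+1}-P'_{l-1}=(2l+1)P_l$ gives
$$G_a=\sum_{l\le a,\ l\equiv a\ (2)}(2l+1)P_l. \tag{5}$$
Hence $G_a(\omega\cdot\omega')$ is the kernel of the projection $\Theta_a$ onto $E_a$, and $|G_a|\le G_a(1)=d_a$ on $[-1,1]$. Legendre's equation gives
$$\int_{-1}^1(1-t^2)G_aG_b\,dt=\frac{4d_a}{2a+3}\,\mathbf 1_{a=b}.$$

Fix $\omega\in\mathbb S^2$. For a polynomial $p$ on $\mathbb R^3$, let $\bar p(t)$ be its mean over the disc $\{x\in\mathbb B:\omega\cdot x=t\}$. In coordinates where $\omega=e_3$, the mean of $x_1^ix_2^jx_3^r$ is a multiple of $(1-t^2)^{(i+j)/2}t^r$, and it vanishes unless $i$ and $j$ are even. Thus $\bar p$ is a polynomial of degree at most $\deg p$, with $\bar p(1)=p(\omega)$. For every univariate polynomial $q$,
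$$\int_{\mathbb B}p(x)\,q(\omega\cdot x)\,dx=\pi\int_{-1}^1(1-t^2)\,\bar p(t)q(t)\,dt .$$

Taking $q=G_a$ shows that $G_a(\omega\cdot x)$ is orthogonal to $\mathcal P_{a-1}$. Now take $p(x)=G_a(\omega'\cdot x)$. Then $\bar p$ is orthogonal to every $q$ of degree below $a$ for the weight $1-t^2$, so it is a multiple of $G_a$. Evaluating at $t=1$ shows that the multiple is $G_a(\omega\cdot\omega')/d_a$. Therefore
$$\int_{\mathbb B}\rho_a(\omega\cdot x)\rho_b(\omega'\cdot x)\,dx=\mathbf 1_{a=b}\,G_a(\omega\cdot\omega').$$

In terms of the operators $\mathcal R_a:f\mapsto g_a$, this says $\mathcal R_a\mathcal R_b^*=\mathbf 1_{a=b}\Theta_a$. So $\mathcal R_a$ has range $E_a$, and the adjoints embed the spaces $E_a$ isometrically as mutually orthogonal subspaces, with $\mathcal R_a^*E_a\subset\mathcal P_a$. Since $\sum_{a\le N}d_a=\dim\mathcal P_N$, those with $a\le N$ span $\mathcal P_N$. Density of the polynomials gives unitarity. Equivariance and (2) follow by a change of variables. ∎

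### A.2 Proof of Lemma 2

Let $e,e'$ be unit vectors with $e\cdot e'=t$. Given $Re=\omega$, the vector $Re'$ is uniform on the circle $\{\omega':\omega\cdot\omega'=t\}$. Lemma 10(a) yields
$$\mathbb E[g_k(Re')\mid Re]=\sum_jP_j(t)\,h_{k,j}(Re). \tag{6}$$
Take $e=e_1$ and $e'=(t,\sqrt{1-t^2})$, and integrate against $\frac{2l+1}2P_l(t)$. By (2),
$$\mathbb E[\langle I_R,\psi_{k,l}\rangle\mid Re_1]=h_{k,l}(Re_1).$$
Since $\langle I_R,u_a\rangle=g_a(Re_1)$ and $Re_1$ is uniform on the sphere, the three identities follow.

Write $Y(\alpha)=\langle I_R,\alpha\rangle+\sigma W(\alpha)$. The first three moments have the unbiased estimators $Y(\alpha)$, $Y(\alpha)Y(\beta)-\sigma^2\langle\alpha,\beta\rangle$ and
$$Y(\alpha)Y(\beta)Y(\gamma)-\sigma^2\big(\langle\alpha,\beta\rangle Y(\gamma)+\langle\alpha,\gamma\rangle Y(\beta)+\langle\beta,\gamma\rangle Y(\alpha)\big).$$
We average them over the images.

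By Cauchy–Schwarz, $\|I_R\|\le\sqrt2\|f\|$, so $(\mathbb EY(\alpha)^6)^{1/6}\le C(\|f\|+\sigma)\|\alpha\|$. For indices at most $N$, we have $\|u_a\|\le CN^{5/2}$ and $\|\psi_{k,l}\|\le CN^{7/2}$. By Hölder's inequality, each average has variance at most $CN^{17}(1+\sigma^2+\|f\|^2)^3/n$. Chebyshev's inequality and a union bound over $O(N^4)$ invariants finish the proof. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3

We first isolate the algebraic step.

**Lemma 6.** *Suppose that $v,Qv,Q^2v$ are linearly independent. Let $l\ge2$, and let $h\in V_l$ be orthogonal to $g_1V_{l-1}$ and to $g_2V_{l-2}$. If $l=2$, suppose also that $h$ is orthogonal to $g_2^2$. Then $h=0$.*

*Proof.* Choose orthonormal coordinates in which $v$ is a multiple of $e_3$ and $Q_{12}=0$. No eigenvector of $Q$ is orthogonal to $v$, since it would also be orthogonal to $Qv$ and $Q^2v$. Testing $e_1$, $e_2$ and $(Q_{23},-Q_{13},0)$ in turn gives
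$$Q_{13}\ne0,\qquad Q_{23}\neq0,\qquad Q_{11}\ne Q_{22}.$$

The function $h$ is orthogonal to $E_{l-2}$, which contains $g_1E_{l-3}$ and $g_2E_{l-4}$. Hence $h$ is orthogonal to
$$E_{l-2}+\omega_3E_{l-1}+g_2E_{l-2}.$$
Modulo $\omega_3E_1$, we have $1\equiv\omega_1^2+\omega_2^2$ and $g_2-m(2)\equiv Q_{11}\omega_1^2+Q_{22}\omega_2^2$. Since $Q_{11}\ne Q_{22}$, both $\omega_1^2$ and $\omega_2^2$ lie in $\operatorname{span}\{1,g_2\}+\omega_3E_1$. Thus $h$ is orthogonal to every monomial of degree $l$ divisible by $\omega_3$, $\omega_1^2$ or $\omega_2^2$.

For $l\ge3$, these are all the monomials of degree $l$, so $h=0$. For $l=2$, it follows that $h$ is a multiple of $\omega_1\omega_2$. Since
$$\langle\omega_1\omega_2,g_2^2\rangle=8Q_{13}Q_{23}\int\omega_1^2\omega_2^2\omega_3^2\,d\omega\ne0,$$
the multiple is zero. ∎

We now prove the theorem. By Lemma 2, $f$ and $f'$ have the same invariants (3). Primes denote the coordinates of $f'$.

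**Step 1: harmonic degrees 0 and 1.** We have $h'_{k,0}=m(k)=h_{k,0}$. The families $(h_{k,1})_k$ and $(h'_{k,1})_k$ have the same Gram matrix, so they differ by an orthogonal map of $V_1$. Every such map is composition with some $U\in O(3)$. Replacing $f$ by $f\circ U$ preserves the invariants and Assumption 1. We may therefore assume $h'_{k,1}=h_{k,1}$ for all $k$. In particular, $g_1'=g_1$.

**Step 2: the function $g_2$.** Fix $i\in\{1,2,3\}$. By condition 2, there are finitely supported coefficients $w_b$ with
$$\sum_bw_bh_{b,1}=\omega_i,\qquad\sum_bw_bh_{b,3}=0. \tag{7}$$
Both equalities also hold for $f'$. The first holds by Step 1, and the second because the norm of its left side is determined by $K$. Since $g_2h_{k,1}\in V_1\oplus V_3$,
$$\sum_bw_b\,T(2,b,k,1)=\Big\langle g_2h_{k,1},\sum_bw_bg_b\Big\rangle=\langle g_2,\omega_ih_{k,1}\rangle, \tag{8}$$
and likewise for $g'_2$. The products $\omega_ih_{k,1}$ span $E_2$, so $g_2'=g_2$.

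**Step 3: induction on the harmonic degree.** Let $2\le l\le L$, and suppose that $h'_{k,j}=h_{k,j}$ for all $k$ and all $j<l$. For $a\in\{1,2\}$, the function $g_ah_{k,l-a}$ lies in $E_l$. Hence
$$\langle h_{b,l},\,g_ah_{k,l-a}\rangle=T(a,b,k,l-a)-\sum_{j<l}\langle h_{b,j},\,g_ah_{k,l-a}\rangle. \tag{9}$$
For $l=2$, we also have
$$\langle h_{b,2},g_2^2\rangle=T(2,2,b,2). \tag{10}$$
The function $h'_{b,l}$ satisfies the same equations, with the same coefficients and right sides. By condition 3, the difference $h'_{b,l}-h_{b,l}$ meets the hypotheses of Lemma 6, so it vanishes.

Finally, suppose that $f$ has no component above degree $L$. Then $\|h'_{k,l}\|^2=K(k,k,l)=0$ for $l>L$. In this case, and when $L=\infty$, all coordinates agree and Lemma 1 concludes. ∎

### B.2 Proof of Proposition 4

Define $f'$ by negating every $h_{k,2}$ and keeping the other components. Then $\det Q'=-\det Q$, whereas $\det Q$ is constant on orbits. So $f'$ is outside the orbit of $f$.

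The invariants $m$ and $K$ are unchanged. By (2) and (6), they determine $\mathcal M_1$ and $\mathcal M_2$ on the functions $\rho_a(e\cdot y)$. These functions span all polynomials on $\mathbb D$, so the first two moments agree.

All images of elements of $\mathcal P_N$ have the form $\sqrt{1-|y|^2}\,p(y)$ with $\deg p\le N$. We may thus work in a finite-dimensional space, with standard Gaussian measure $\gamma$. Let $X,X'$ be the two clean images, centered by their common mean and divided by $\sigma$. Their norms are at most $\beta=3\|f\|/\sigma\le1$.

After the same transformation, an observation of $f$ has density $p(y)=\mathbb E\,e^{\langle X,y\rangle-\|X\|^2/2}$ with respect to $\gamma$. Jensen's inequality gives $p\ge e^{-1/2}$. With $p'$ defined likewise, expanding the exponential gives
$$\int(p-p')^2d\gamma=\sum_{r\ge3}\frac{\|\mathbb EX^{\otimes r}-\mathbb EX'^{\otimes r}\|^2}{r!}\le C\beta^6 .$$
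The $\chi^2$ divergence for one image, and hence the Kullback–Leibler divergence, is at most $C\beta^6$. Tensorization and Pinsker's inequality give the claim. ∎

## C Proof of Theorem 5

The proof rests on three results, which we state first. Call $(g_0,\dots,g_{5A_0})$ *regular* if it satisfies condition 1 of Assumption 1 and (4) with $L=A_0$. The regular points form the complement of the zero set of a nonzero polynomial. The first result controls the seed.

**Lemma 7.** *Let $A_0\ge5$, and let $\mathcal K$ be a compact set of regular points. There is $\Lambda\ge1$ such that the following holds on $\mathcal K$. If the invariants with indices at most $5A_0$ are given with errors at most $\eta\le1/\Lambda$, the seed procedure satisfies, for some $U\in O(3)$,*
$$\sum_{a\le A_0}\|\hat g_a-g_a\circ U\|^2\le\Lambda^2\eta^2 .$$

Next, consider one stride from $A$ to $A'$, and drop the subscript from $\mathcal I_A,\mathcal J_A$. For $l\le A'$, define
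$$D_l:V_l\to\mathbb R^{\mathcal I\times\mathcal J},\qquad D_lh=\big(\langle g_ag_b,h\rangle\big)_{a,b}.$$
Let $H_l$ be the matrix whose columns are the $h_{k,l}$ sought in this stride. The second result shows that these matrices are well behaved.

**Proposition 8.** *There is an absolute constant $A_*\ge5$ such that, for $A_*\le A<N$ and $f$ standard Gaussian in $\mathcal P_N$, the following hold with probability at least $1-e^{-cA}$:*

*(a) $\sum_{a\in\mathcal I\cup\mathcal J}g_a(\omega)^2\le10A^3$ for every $\omega\in\mathbb S^2$;*

*(b) $\|H_l\|_{\rm op}\le5\sqrt A$ for every $l\le A'$;*

*(c) $\|D_lh\|\ge cA^2\|h\|$ for every $l\le A'$ and $h\in V_l$.*

These three properties are unchanged when $f$ is replaced by $f\circ U$. The last result shows that their powers of $A$ cancel. Put $\mathcal E_A=(\sum_{a\le A}\|\hat g_a-g_a\|^2)^{1/2}$.

**Proposition 9.** *There are absolute constants $c_*\le1\le C_*$ with the following property. Suppose that (a)–(c) hold, that $\mathcal E_A\le c_*$, and that the estimates of $T$ err by at most $\eta$. Then $\mathcal E_{A'}\le C_*(\mathcal E_A+\eta)$.*

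### C.1 The seed procedure and proof of Lemma 7

The procedure follows Appendix B.1, using levels at most $5A_0$ and replacing each quantity by its current estimate. Components $\hat h_{k,l}$ with $l>k$ or $l\not\equiv k\pmod2$ are set to zero.

1. Set $\hat h_{k,0}=\hat m(k)$ for even $k$. Obtain $\hat h_{1,1},\hat h_{3,1},\hat h_{5,1}$ from the Cholesky factor of their symmetrized estimated Gram matrix. Obtain every other $\hat h_{k,1}$ from its three inner products with these.
2. For $i=1,2,3$, solve (7) with $w$ supported on $\{3,5,\dots,21\}$. Its second equality is imposed as $\sum_bw_b\hat K(b,k,3)=0$ for $k=3,5,\dots,15$, which gives a $10\times10$ system. Then obtain $\hat g_2$ from (8) by least squares.
3. For $l=2,\dots,A_0$, obtain each $\hat h_{b,l}$ from (9) by least squares, adding (10) when $l=2$. Return $\hat g_a=\sum_l\hat h_{a,l}$ for $a\le A_0$.

Consider the exact invariants of a regular point. By (4), the Gram matrix is positive definite and the square systems are invertible. By (4) and Lemma 6, the least squares matrices have full column rank. Appendix B.1 then shows that the output is $(g_a\circ U)_{a\le A_0}$ for some $U\in O(3)$.

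The inputs for which these definiteness and rank conditions hold form an open set, on which the procedure is a smooth map. The exact invariants of $\mathcal K$ form a compact subset of this open set. Some closed neighborhood of them therefore lies in it, and the derivative is bounded there. The mean value inequality gives the claim. ∎

### C.2 Proof of Proposition 8

Throughout, $A$ is large enough. We use $d_a\le A^2$ for $a\le A$, and $2l+1\le4A$ for $l\le A'$.

**Property (a).** Let $S=\sum_{a\in\mathcal I\cup\mathcal J}g_a^2$. For fixed $\omega$, the variables $g_a(\omega)\sim\mathcal N(0,d_a)$ are independent. By Lemma 11(a), $S(\omega)\le5A^3$ except with probability $e^{-A}$. Apply this on a geodesic $1/(4A)$-net of size $O(A^2)$.

On each great circle, $S$ is a trigonometric polynomial of degree at most $2A$. Bernstein's inequality bounds its derivative by $2A\sup S$. Hence $\sup S$ is at most twice the maximum over the net.

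**Property (b).** The matrix $H_l$ has independent standard Gaussian entries, at most $4A$ rows and at most $A$ columns. Apply Lemma 11(c) with $t=2\sqrt A$ and take a union bound over $l$.

**Property (c).** Fix $l\le3A/2$ and a unit vector $h\in V_l$, so that $\|h\|_\infty\le2\sqrt A$. Set
$$Z=\|D_lh\|^2=\sum_{a\in\mathcal I,\,b\in\mathcal J}\langle hg_b,g_a\rangle^2,\qquad Z_1=\mathbb E\big[Z\mid(g_b)_{b\in\mathcal J}\big]=\sum_{a\in\mathcal I,\,b\in\mathcal J}\|\Theta_a(hg_b)\|^2 .$$

*The mean.* By Lemma 10(a) and (5),
$$\mathbb E\|\Theta_a(hg_b)\|^2=\frac12\int_{-1}^1G_aG_bP_l\,dt=\sum_{i,j}(2i+1)(2j+1)\,\frac12\int_{-1}^1P_iP_jP_l\,dt,$$
where $i\le a$, $j\le b$, $i\equiv a$ and $j\equiv b\pmod 2$. All terms are nonnegative by Lemma 10(c).

Suppose that $a+b\equiv l\pmod2$. Keep only the terms with $i,j\in[3A/4,7A/8]$ and $|i-j|\le l$. There are at least $cA$ choices of $i$. Each is at distance at least $A/16$ from one end of the interval, so it admits at least $c(l+1)$ choices of $j$.

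For these pairs, $i+j\ge l$ and $i+j+l$ is even. By Lemma 10(c), each term is at least $cA/(l+1)$, so the sum is at least $cA^2$. At least $cA^2$ pairs $(a,b)$ have the required parity. Hence $\mathbb EZ_1\ge c_1A^4$ for an absolute constant $c_1>0$.

*Concentration of $Z_1$.* This variable is a positive semidefinite quadratic form in the standard Gaussian vector $(g_b)_{b\in\mathcal J}$. Its operator norm is at most $|\mathcal I|\,\|h\|_\infty^2\le4A^2$. By Lemma 11(b), $Z_1\ge c_1A^4/2$ except with probability $e^{-cA^2}$.

*Concentration of $Z$.* Define $\Gamma:\mathbb R^{\mathcal J}\to L^2(\mathbb S^2)$ by $\Gamma w=h\sum_bw_bg_b$. For a fixed unit vector $w$,
$$\mathbb E\|\Gamma w\|^2=\sum_bw_b^2d_b\le A^2,$$
and $\|\Gamma w\|$ is a $2\sqrt A$-Lipschitz function of $(g_b)$. By Lemma 11(c), $\|\Gamma w\|\le2A^{5/4}$ except with probability $e^{-A^{3/2}/8}$. A $1/2$-net of size at most $5^A$ gives $\|\Gamma\|_{\rm op}\le4A^{5/4}$ except with probability $e^{-cA^{3/2}}$.

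Given $(g_b)_{b\in\mathcal J}$, the variable $Z$ is a positive semidefinite quadratic form in $(g_a)_{a\in\mathcal I}$. Its matrix is block diagonal, with blocks $\Theta_a\Gamma\Gamma^*\Theta_a$. Its trace is $Z_1$, and its operator norm is at most $\|\Gamma\|_{\rm op}^2$. A second application of Lemma 11(b) yields
$$\mathbb P\big(Z<c_1A^4/4\big)\le e^{-cA^{3/2}}. \tag{11}$$

*Uniformity in $h$.* Take an $A^{-2}$-net of the unit sphere of each $V_l$, $l\le A'$. These nets have $e^{O(A\log A)}$ points in total. By (11), $\|D_lh\|\ge\sqrt{c_1}A^2/2$ at all of these points, except with probability $e^{-cA^{3/2}}$.

Under (a), $\|D_l\|_{\rm op}^2\le\sum_{a,b}\|g_ag_b\|^2\le100A^6$. Passing from the net to an arbitrary unit vector therefore costs at most $10A$, which proves (c). ∎

### C.3 Proof of Proposition 9

Let $\Delta_a=\hat g_a-g_a\in E_a$. By Lemma 10(b), $\sum_{a\le A}\Delta_a(\omega)^2\le A^2\mathcal E_A^2\le A^2$. Together with (a), this gives $\sum_{b\in\mathcal J}\hat g_b(\omega)^2\le CA^3$ for every $\omega$.

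Let $\hat D_l$ be the analogue of $D_l$ built from the estimates. Row $(a,b)$ of $\hat D_l-D_l$ is $\Pi_l(\Delta_a\hat g_b+g_a\Delta_b)$. Summing over $l$ with Bessel's inequality,
$$\sum_l\|\hat D_l-D_l\|_F^2\le2\int\Big(\sum_{a\in\mathcal I}\Delta_a^2\sum_{b\in\mathcal J}\hat g_b^2+\sum_{a\in\mathcal I}g_a^2\sum_{b\in\mathcal J}\Delta_b^2\Big)d\omega\le CA^3\mathcal E_A^2. \tag{12}$$
If $c_*$ is small enough, (c) and (12) show that each $\hat D_l$ is injective, with pseudoinverse satisfying $\|\hat D_l^+\|_{\rm op}\le CA^{-2}$.

The estimated invariants form the matrix $D_lH_l+\Xi_l$, where the entries of $\Xi_l$ are at most $\eta$ in absolute value. The stride uses $O(A^4)$ invariants, so $\sum_l\|\Xi_l\|_F^2\le CA^4\eta^2$. The least squares solution satisfies
$$\hat H_l-H_l=\hat D_l^+\big((D_l-\hat D_l)H_l+\Xi_l\big).$$
Using (b) and (12),
$$\mathcal E_{A'}^2-\mathcal E_A^2=\sum_l\|\hat H_l-H_l\|_F^2\le CA^{-4}\big(A\cdot A^3\mathcal E_A^2+A^4\eta^2\big)=C(\mathcal E_A^2+\eta^2).\qquad∎$$

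### C.4 Completing the proof

**Part (i).** For each stride and each $l\le A'$, the determinant $\det(D_l^*D_l)$ is a polynomial in $f$. By Proposition 8, it is not identically zero. Multiply these finitely many polynomials by the one defining regularity, and let $f$ lie outside the zero set of the product.

The seed is then exact up to some $U\in O(3)$. Each later least squares problem has the corresponding component of $f\circ U$ as its unique solution. Hence $\hat f=f\circ U$.

Let $f'$ have the same first three moments. By Theorem 3 with $L=A_*$, we may assume that $g'_a=g_a$ for $a\le A_*$. If this equality holds up to level $A$, then $D_l(h'_{k,l}-h_{k,l})=0$ for $k\le A'$, so it holds up to level $A'$. It therefore holds up to level $N$. For $k>N$, we have $\|g_k'\|^2=\sum_lK(k,k,l)=0$. Thus $f'$ is in the orbit of $f$.

**Part (ii).** We exclude four events, each of probability at most $\delta/4$.

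First, choose $A_0\ge A_*$ of order $\log(2/\delta)$ so that $\sum_{A\ge A_0}e^{-cA}\le\delta/4$. Outside an event of this probability, (a)–(c) hold at every stride.

Second, the regular points form an open set of full Gaussian measure. Choose a compact subset $\mathcal K$ of measure at least $1-\delta/4$, and let $\Lambda$ be given by Lemma 7. The law of $(g_0,\dots,g_{5A_0})$ does not depend on $N$, so $\Lambda$ depends only on $\delta$.

Third, Markov's inequality gives $\|f\|^2\le CN^3/\delta$ except with probability $\delta/4$.

Every stride but the last multiplies $A$ by at least $7/5$. The number $r$ of strides thus satisfies $(2C_*)^r\le N^{C_1}$ for an absolute constant $C_1$. Set
$$\eta=\frac{c_*\varepsilon}{\Lambda N^{C_1}}.$$
Fourth, by Lemma 2, $n\ge C_\delta N^{30+2C_1}(1+\sigma^6)/\varepsilon^2$ images suffice for all invariants to be accurate to $\eta$, except with probability $\delta/4$.

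On the remaining event, replace $f$ by $f\circ U$, with $U$ from Lemma 7. Then $\mathcal E_{A_0}\le\Lambda\eta$. By induction using Proposition 9, the error after $s\le r$ strides is at most
$$(2C_*)^s\Lambda\eta\le c_*\varepsilon .$$
This bound also verifies the hypothesis $\mathcal E_A\le c_*$ at the next stride. By Lemma 1, $\|\hat f-f\|=\mathcal E_N\le\varepsilon$. ∎

## D Technical lemmas

We state here the classical facts used above.

**Lemma 10 (Spherical harmonics).**

*(a) (Funk–Hecke.) For $h\in V_l$, the mean of $h$ over the circle $\{\omega':\omega\cdot\omega'=t\}$ is $P_l(t)h(\omega)$. Consequently, for every polynomial $F$,*
$$\iint h(\omega)h(\omega')F(\omega\cdot\omega')\,d\omega\,d\omega'=\frac{\|h\|^2}2\int_{-1}^1FP_l\,dt .$$

*(b) (Addition theorem.) The kernel of $\Pi_l$ is $(2l+1)P_l(\omega\cdot\omega')$. Consequently, $\|h\|_\infty^2\le(2l+1)\|h\|^2$ on $V_l$, and $\|g\|_\infty^2\le d_a\|g\|^2$ on $E_a$.*

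*(c) The integral $\frac12\int_{-1}^1P_iP_jP_l\,dt$ is nonnegative. If $i+j+l$ is even and $|i-j|\le l\le i+j$, it is at least $1/\big(4(l+1)(i+j+l+1)\big)$.*

*Proof of (c).* Put $2s=i+j+l$ and $\lambda_r=4^{-r}\binom{2r}r$. By the formula of Adams (1878), the integral equals
$$\frac{\lambda_{s-i}\lambda_{s-j}\lambda_{s-l}}{(2s+1)\lambda_s}$$
under the stated conditions, and it vanishes otherwise. The sequence $\lambda_r$ is decreasing and satisfies $\lambda_r\ge1/(2\sqrt{r+1})$. Hence $\lambda_{s-l}\ge\lambda_s$. Since $(s-i)+(s-j)=l$, we also have $\lambda_{s-i}\lambda_{s-j}\ge\lambda_l^2\ge1/(4(l+1))$. ∎

**Lemma 11 (Gaussian inequalities).** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^p$.*

*(a) $\mathbb P(\|\xi\|^2\ge5p)\le e^{-p}$.*

*(b) For a nonzero positive semidefinite matrix $S$,*
$$\mathbb P\big(\xi^TS\xi\le\tfrac12\operatorname{tr}S\big)\le\exp\Big(-\frac{\operatorname{tr}S}{16\|S\|_{\rm op}}\Big).$$

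*(c) If $F$ is $\lambda$-Lipschitz, then $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+t)\le e^{-t^2/(2\lambda^2)}$. A $p\times q$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt q+t$, except with probability $e^{-t^2/2}$.*

*Proof.* Lemma 1 of Laurent and Massart (2000) bounds by $e^{-x}$ the probability of each of the events
$$\|\xi\|^2\ge p+2\sqrt{px}+2x,\qquad \xi^TS\xi\le\operatorname{tr}S-2\|S\|_F\sqrt x .$$
For (a), take $x=p$. For (b), take $x=(\operatorname{tr}S)^2/(16\|S\|_F^2)$ and use $\|S\|_F^2\le\|S\|_{\rm op}\operatorname{tr}S$. Part (c) is Gaussian concentration, combined with Gordon's bound $\sqrt p+\sqrt q$ on the expected operator norm. ∎
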